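\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Lc}{\mathcal L}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\gap}{gap}

\title{Escaping saddle points of every order:\\ true local minima in smoothed polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient algorithms for general non-convex optimization guarantee optimality conditions of order at most three, and a point satisfying these conditions can still be a saddle. From the fourth order on, the problem is NP-hard. We show that this barrier disappears under smoothed analysis. When an arbitrary smooth coercive function is perturbed by a small random linear term, a first order algorithm finds a true local minimum in polynomial time, together with an inverse polynomial lower bound on its Hessian. No strict saddle condition is needed, and smooth equality constraints are allowed. The algorithm adds Brownian noise to the instance and runs local search while the noise is gradually removed. The same method finds exact local optima of combinatorial problems with perturbed linear weights in expected polynomial time. This includes local Max-Cut on every graph and pure Nash equilibria of congestion games.
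\end{abstract}

\section{Introduction}

Since global optimization of a non-convex function is intractable, one usually settles for a local minimum. Polynomial time guarantees fall short even of this goal. They produce a point where the gradient is small and the Hessian is almost positive semidefinite, and such a point can sit on a plateau far from every local minimum.

Anandkumar and Ge \cite{AG} went one step further with an efficient algorithm for third order local minima. They also proved that finding a fourth order local minimum is NP-hard. Consequently, polynomial time convergence to an actual local minimum is proved under a \emph{strict saddle} condition, which says that low order derivatives expose every saddle by an inverse polynomial margin. This condition has to be verified separately for each problem. Their paper closes by asking for efficient algorithms that degenerate saddles do not slow down, and for an extension to constrained problems.

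Smoothed analysis \cite{ST} is a natural way around the hardness result. An adversary chooses the instance, it is perturbed slightly at random, and the algorithm must solve the perturbed instance. By Sard's theorem, adding a random linear term makes every critical point nondegenerate. Unfortunately this gives no useful bound. There can be exponentially many critical points, and for every small linear term some of them can be exponentially close to degenerate (Example~\ref{ex:flat}). The path of a local search algorithm depends on the perturbation, so it might lead exactly to these points. The same obstacle is well known in the smoothed analysis of combinatorial local search.

In this paper we give a local search algorithm that avoids nearly degenerate points with high probability, however many there are.

\subsection{Summary of Results}

Let $f_w(x)=f(x)+\ip{w,x}$. For this summary, take $w$ to be Gaussian with a small standard deviation $\sigma$ in each coordinate. The algorithm has access to $f_w$, but is not told $f$ or $w$.

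\begin{theorem}[Informal]
Let $f:\R^n\to\R$ grow at least linearly and have polynomially bounded derivatives up to order three on a level set of polynomial size. With probability $1-\delta$, a first order algorithm finds a point within distance $\epsilon$ of a strict local minimum of $f_w$ in time $\mathrm{poly}(n,1/\sigma,1/\delta)\cdot\log(1/\epsilon)$. The same holds on smooth constraint manifolds (see Theorem~\ref{thm:smooth}).
\end{theorem}

This class contains the NP-hard instances of \cite{AG}. The theorem also has a consequence for unperturbed functions: in polynomial time one can find a point with a small gradient and a \emph{positive definite} Hessian (Corollary~\ref{cor:pd}). The usual second order guarantee allows slightly negative eigenvalues.

The method does not depend on derivatives, and it applies to discrete problems as well.

\begin{theorem}[Informal]
Consider any combinatorial local search problem whose cost is linear in a vector of weights, with polynomially bounded integer coefficients. If the weights lie in $[-1,1]$ and are then perturbed, an exact local optimum can be found in expected time polynomial in the input size and $1/\sigma$ (see Theorem~\ref{thm:discrete}).
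\end{theorem}

Many of these problems are complete for the class PLS in the worst case. In Section~\ref{sec:hard} we show that the perturbation cannot be dropped, and that exponentially small perturbations do not suffice.

Both theorems come from one observation. Let $w$ perform a Brownian motion, and let local search keep up with it. The motion of $w$ does not change the objective value in expectation. So the expected total improvement made by local search is at most the range of the objective. On the other hand, at a nearly degenerate point a small move of $w$ creates an unusually large improvement. Hence the search spends little time at such points. To solve a given instance, we sample a path that \emph{ends} at that instance.

\subsection{Related Work}

Approximate second order points can be found by cubic regularization \cite{NP} or noisy gradient descent \cite{GHJY,Jin}, and approximate third order points by the methods of \cite{AG,ZHJ}. Cartis, Gould and Toint \cite{CGT} bound the number of derivative evaluations for any order, assuming that intractable polynomial subproblems are solved globally. Recognizing a local minimum is hard \cite{MK}, and so is finding one \cite{AG,AZ}. After a generic linear perturbation, first order methods converge to local minima in the limit \cite{Lee,DDJ}, but these results give no polynomial bound on the time.

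On the discrete side, local Max-Cut \cite{SY} and pure equilibria of congestion games \cite{FPT} are PLS-complete, while approximate local optima are easy to find \cite{OPS}. The FLIP algorithm for Max-Cut has polynomial smoothed complexity on complete graphs \cite{ABPW}. On general graphs, the best bounds we know of are quasi-polynomial \cite{ER,CGVYZ}. Network coordination games behave similarly \cite{BKM}. For congestion games, smoothed polynomial bounds are known for restricted classes \cite{GGM} and for approximate equilibria \cite{Gia}. These papers analyze standard improving dynamics, which can be slow: 3-FLIP has superpolynomial smoothed complexity \cite{MS}. We change the algorithm and obtain a polynomial bound for all these problems at once. We do not bound the running time of FLIP itself, and we require the noise densities to be unimodal as well as bounded.

The closest general result is that of Beier and V\"ocking \cite{BV}, who turn pseudo-polynomial algorithms for \emph{global} optimization into smoothed polynomial ones. They use the fact that the global optimum is well separated from its competitors with high probability. That argument does not apply to a local optimum selected by an algorithm. Following a solution along a path of random instances is the basis of the shadow vertex method \cite{ST} and of homotopy methods for Smale's 17th problem \cite{BP,BC}. There the solution can be continued along the whole path, whereas our local minima disappear and the search must jump. Huang and Sellke \cite{HS} use paths of correlated instances to give evidence that local optima with a \emph{constant} stability margin are hard to find in spin glasses. Our margins are inverse polynomial. The link between soft directions and a large response to a changing field is familiar in physics \cite{MW}.

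\section{Preliminaries}

We first recall why a random linear term does not by itself remove the difficulty, and then define the smoothed model.

\subsection{Local Minima}

A \emph{local minimum} of $f$ is a point $x$ with $f(y)\ge f(x)$ for all $y$ near $x$. It is a $p$-th order local minimum in the sense of \cite{AG} for every $p$. A critical point with a positive definite Hessian is a strict local minimum.

\begin{example}\label{ex:flat}
Let $\chi$ be a smooth function equal to $1$ near $1$ and to $-1$ near $-1$, and let
\[
f(x,y)=\sum_{i=1}^n (x_i^2-1)^2+y^3+y\sum_{i=1}^n2^{-i}\chi(x_i).
\]
Add any sufficiently small linear term. Each $x_i$ still has two wells. As $x$ ranges over the $2^n$ choices of wells, the coefficient of $y$ ranges over a grid of spacing $2^{1-n}$. For one choice it lies in $[-2^{1-n},0)$. This gives a saddle whose only negative Hessian eigenvalue has size $O(2^{-n/2})$.
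\end{example}

\subsection{The Smoothed Model and Notation}

To cover constrained and discrete problems, we take a set $\X$, a function $f:\X\to\R$ and a map $a:\X\to\R^n$, and write
\[
f_w(x)=f(x)+\ip{w,a(x)}.
\]
The basic case is $\X=\R^n$ and $a(x)=x$.

\begin{definition}[smoothed vector]
Let $\phi\ge1$. A random vector $w\in\R^n$ is \emph{$\phi$-smoothed} if its coordinates are independent and each has a unimodal density bounded by $\phi$.
\end{definition}

Gaussian or uniform noise of size $\sigma\le1$ around any center gives $\phi=O(1/\sigma)$. The algorithm is given access to $f_w$ and $a$, an initial point $\xin$, the number $\phi$, and the constants in the assumptions below. It can therefore evaluate $f_{w+\xi}$ for any $\xi$ it chooses. It does not know the densities. We assume exact real arithmetic and exact sampling of uniform and Gaussian variables.

We write $\|\cdot\|$ for the Euclidean and operator norms. Let $B_t$ be a standard Brownian motion and $Z$ a standard Gaussian vector, both in $\R^n$. We use the standard bounds
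\begin{gather}
\Pr\Big[\sup_{t\le s^2}\|B_t\|_\infty>y\Big]\le 2ne^{-y^2/(2s^2)},\label{eq:tail1}\\
\Pr\big[\|Z\|>\sqrt n+y\big]\le e^{-y^2/2},\qquad
\Pr\Big[\sup_{t\le1}\|B_t\|>\sqrt n+y\Big]\le 2e^{-y^2/2}.\label{eq:tail2}
\end{gather}

\section{Local Search Along a Brownian Path}\label{sec:path}

In this section we prove the two lemmas that both algorithms rely on. The first concerns a path with a fixed start.

\begin{definition}[forward run]
Fix $u\in\R^n$. A \emph{forward run from $u$} consists of times $0=t_0<t_1<\cdots$, weights $w_k=u+B_{t_k}$, and points $x_{-1}=\xin,x_0,x_1,\dots$, such that $x_k$ and $t_{k+1}$ are determined by $w_0,\dots,w_k$. The \emph{gain} at index $k$ is
\[
\gamma_k=f_{w_k}(x_{k-1})-f_{w_k}(x_k).
\]
\end{definition}

\begin{lemma}[total gain]\label{lem:gain}
Suppose $\|a(x_k)\|\le D$ for all $k$, and let $K$ be a bounded stopping index with $t_K\le1$. Then
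\[
\sum_{k=0}^K\gamma_k=f_u(\xin)-f_{w_K}(x_K)+M_K,
\]
where $\E M_K=0$ and $\Pr[M_K>Dy]\le e^{-y^2/2}$ for all $y>0$.
\end{lemma}

\begin{proof}
The sum telescopes, with $M_K=\sum_{k=1}^K\ip{w_k-w_{k-1},a(x_{k-1})}$. Given the past, the $k$-th term is a centered Gaussian with variance at most $D^2(t_k-t_{k-1})$. So $M_k$ is a martingale and $\exp(\theta M_k-\theta^2D^2t_k/2)$ is a supermartingale. Apply optional stopping, and Markov's inequality with $\theta=y/D$.
\end{proof}

The right side does not grow with the number of steps. We will use this to show that a forward run is at a good point at a random time $\tau$. That solves the instance $u+B_\tau$, so to solve $w$ we must start from $u=w-B_\tau$. This start depends on the future of the path, which destroys the martingale property. The second lemma shows that, when $w$ is smoothed, the dependence costs only a constant factor.

Throughout the paper let $\rho=1/(2n\phi)$. For a given $s\in(0,\rho]$ define the event
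\[
G=\Big\{\sup_{t\le s^2}\|B_t\|_\infty\le\rho\Big\}.
\]
On $G$ we have $\|B_t\|\le1/2$ for all $t\le s^2$.

\begin{lemma}[prescribing the endpoint]\label{lem:transfer}
Let $w$ be $\phi$-smoothed, let $\tau$ take values in $[0,s^2]$, and let $w,B,\tau$ be independent. Let $\Psi\ge0$ be a measurable function with $\E\,\Psi(u,B,\tau)\le\eta$ for every fixed $u$. Then
\[
\E\big[\Psi(w-B_\tau,B,\tau)\,\mathbf 1_G\big]\le e\,\eta .
\]
\end{lemma}

\begin{proof}
Let $p=\prod_ip_i$ be the density of $w$, and put $\bar p_i(y)=\sup_{|y'-y|\le\rho}p_i(y')$. Let $m_i$ be a mode of $p_i$. Then $\bar p_i(y)=p_i(y+\rho)$ for $y<m_i-\rho$, and $\bar p_i(y)=p_i(y-\rho)$ for $y>m_i+\rho$. In between, $\bar p_i\le\phi$. Hence $\int\bar p_i\le1+2\rho\phi=1+1/n$. Condition on $(B,\tau)$ and substitute $u=w-B_\tau$. The expectation becomes
\[
\E\int p(u+B_\tau)\Psi(u,B,\tau)\mathbf 1_G\,du
\le\int\prod_i\bar p_i(u_i)\,\E\,\Psi(u,B,\tau)\,du\le(1+1/n)^n\eta.\qedhere
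\]
\end{proof}

\section{Algorithm for Finding True Local Minima}\label{sec:smooth}

Let $\X$ be a $d$-dimensional manifold without boundary. We need assumptions only near the level set
\[
\Lc=\{x\in\X: f_w(x)\le f_w(\xin)\text{ for some }\|w\|\le2\}.
\]

\begin{assumption}\label{as:smooth}
There are $\Delta,D,L,R\ge1$ such that the following hold for every $x\in\Lc$.
\begin{enumerate}
\item $f(x)\ge f(\xin)-\Delta$ and $\|a(x)\|\le D$.
\item We are given a diffeomorphism $\psi_x$, depending measurably on $x$, from the open unit ball of $\R^d$ onto a neighborhood of $x$, with $\psi_x(0)=x$. For $\|w\|\le2$, the Hessian of $g_{x,w}=f_w\circ\psi_x$ has norm at most $L$ and is $R$-Lipschitz.
\item The Jacobian $J_x$ of $a\circ\psi_x$ at $0$ satisfies $\|J_xv\|\ge\|v\|$ for all $v$.
\end{enumerate}
\end{assumption}

An \emph{oracle call} evaluates $\psi_x$ at a point, along with the values and first derivatives of $g_{x,w}$ and $a\circ\psi_x$.

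For unconstrained problems take $a(x)=x$, $\xin=0$ and $\psi_x(z)=x+z$. The assumption then holds if $f(x)>f(0)+2\|x\|$ for $\|x\|>D$, and $f$ has bounded derivatives up to order three on the ball of radius $D+1$. The constant $2$ is a normalization that can be arranged by scaling $f$.

The assumption also covers compact submanifolds of $\R^n$, such as spheres and orthogonal groups. For another example, let $\X$ be a unit sphere, $a(x)=x^{\otimes p}$ for a fixed $p$, and $f(x)=-\ip{A,x^{\otimes p}}$. This is the problem of locally maximizing a tensor with perturbed entries. All four constants are then $O(1+\|A\|_F)$.

Given a failure probability $\delta\in(0,1)$, set
\begin{gather*}
\Gamma=\Delta+5D,\qquad s=\frac{\rho}{\sqrt{2\ln(6n/\delta)}},\qquad \lambda=\frac{\delta s^2}{1500\,\Gamma},\qquad
h_0=\min\Big\{\frac{\lambda^2}{2R},\frac{\lambda}{2L\sqrt n}\Big\},\\
T=\Big\lceil \frac{s^2}{h_0^2}\Big\rceil,\qquad h=\frac s{\sqrt T},\qquad r=\frac h{10\lambda},\qquad S=\frac{300\,L\Gamma}{\delta h^2}.
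\end{gather*}
Here $s$ is the size of the added noise, $h\in[h_0/\sqrt2,h_0]$ is the size of one increment, and $\lambda$ is the curvature we aim for.

Algorithm~\ref{alg:descend} is normalized gradient descent, run until the gradient is small. The outer loop changes charts and keeps the point in $\Lc$. Algorithm~\ref{alg:main} calls it along a path that ends at $w$.

\begin{algorithm}[ht]
\caption{Descend$(x,w)$}\label{alg:descend}
\begin{algorithmic}
\REPEAT
\STATE Let $g=g_{x,w}$ and $z=0$.
\WHILE{$\|z\|\le r$ and $\|\nabla g(z)\|\ge h/4$}
\STATE $z\leftarrow z-\frac h{4L}\,\nabla g(z)/\|\nabla g(z)\|$.
\ENDWHILE
\STATE $x\leftarrow\psi_x(z)$. If $f_w(x)>f_w(\xin)$, let $x\leftarrow\xin$.
\UNTIL{$\|\nabla g_{x,w}(0)\|<h/4$}
\RETURN $x$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Gradient descent along a Brownian path}\label{alg:main}
\begin{algorithmic}
\STATE Choose $\kappa$ uniformly from $\{0,\dots,T-1\}$, and let $\tau=\kappa h^2$.
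\STATE Sample $B_{kh^2}$ for $k=0,\dots,\kappa$, and let $x=\xin$.
\FOR{$k=0$ \TO $\kappa$}
\STATE $x\leftarrow\mathrm{Descend}(x,\;w+B_{kh^2}-B_\tau)$.
\STATE (Abort as soon as the total number of gradient steps exceeds $S$.)
\ENDFOR
\RETURN $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:smooth}
Suppose Assumption~\ref{as:smooth} holds and $w$ is $\phi$-smoothed. Algorithm~\ref{alg:main} makes $O(S)=\mathrm{poly}(n,\phi,\Delta,D,L,R,1/\delta)$ oracle calls. With probability at least $1-\delta-\Pr[\|w\|>1]$, it returns a point $x$ with $f_w(x)\le f_w(\xin)$ and
\begin{equation}\label{eq:cert}
\|\nabla g_{x,w}(0)\|\le\frac{\lambda^2}{8R},\qquad \nabla^2g_{x,w}(0)\succeq\lambda I .
\end{equation}
In that case there is $z^*$ with $\|z^*\|\le\lambda/(4R)$ such that $\psi_x(z^*)$ is a strict local minimum of $f_w$. Started at $0$, gradient descent on $g_{x,w}$ comes within distance $\epsilon$ of $z^*$ in $O((L/\lambda)\log(1/\epsilon))$ steps, and Newton's method in $O(\log\log(1/\epsilon))$ steps.
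\end{theorem}

Condition \eqref{eq:cert} can be checked with one Hessian evaluation, so success can be certified.

We first record the basic properties of Descend for $x\in\Lc$ and $\|w\|\le2$. Since $r+h/(4L)<1$, the point $z$ stays in the chart. Each gradient step lowers $f_w$ by at least
\begin{equation}\label{eq:step}
\frac h{4L}\cdot\frac h4-\frac L2\Big(\frac h{4L}\Big)^2=\frac{h^2}{32L},
\end{equation}
and no operation raises it. The function $f_w$ is bounded below, and every pass of the outer loop after the first makes a gradient step. So Descend terminates, and it returns a point of $\Lc$.

At a well conditioned minimum, changing $w$ by $h$ in one direction allows a gain of order $h^2$. The next lemma shows that one small eigenvalue raises the gain to order $h^2/\lambda$. It makes no difference at which order the point fails to be a minimum.

\begin{lemma}\label{lem:flat}
Let $x\in\Lc$ and $\|w\|\le1$, and suppose $H=\nabla^2g_{x,w}(0)$ has an eigenvalue less than $\lambda$. Let $\xi\sim N(0,h^2I)$. With probability at least $1/2$, we have $\|w+\xi\|\le2$ and $\mathrm{Descend}(x,w+\xi)$ lowers $f_{w+\xi}$ by at least $h^2/(80\lambda)$.
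\end{lemma}

\begin{proof}
Let $v$ be a unit eigenvector of $H$ with eigenvalue $\lambda_0<\lambda$, and let $g=g_{x,w+\xi}$. The variable
\[
\ip{\nabla g(0),v}=\ip{\nabla g_{x,w}(0),v}+\ip{\xi,J_xv}
\]
is Gaussian with standard deviation at least $h$. It lies in $(-h/2,h/2)$ with probability at most $1/\sqrt{2\pi}<0.4$. Also $\Pr[\|\xi\|>4h\sqrt n]\le1/16$. So with probability at least $1/2$,
\[
|\ip{\nabla g(0),v}|\ge h/2\qquad\text{and}\qquad\|\xi\|\le4h\sqrt n\le2\lambda/L\le1 .
\]
Assume this holds, and choose the sign of $v$ so that $\ip{\nabla g(0),v}\ge h/2$.

The map $w'\mapsto\nabla^2g_{x,w'}(0)$ is affine and has norm at most $L$ on the ball of radius $2$. Its linear part therefore has norm at most $L/2$, which gives $\|\nabla^2g(0)-H\|\le\lambda$. If $\|z\|\le r$ and $\ip{z,v}\le0$, then
\[
\ip{\nabla g(z),v}\ge\frac h2+\lambda_0\ip{z,v}-\lambda r-\frac{Rr^2}2
\ge\frac h2-2\lambda r-\frac{Rr^2}2\ge\frac h2-\frac h5-\frac h{400}>\frac h4 .
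\]
At such a point the inner loop continues, and its next step decreases $\ip{z,v}$. By induction, the first inner loop stops only when $\|z\|>r$. This takes at least $4Lr/h$ steps. By \eqref{eq:step} they lower the value by at least $rh/8=h^2/(80\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The number of oracle calls is $O(S+T)=O(S)$.

Fix $u$ with $\|u\|\le2$. Consider the forward run from $u$ with $t_k=kh^2$ for $k=0,\dots,T$, in which $x_k=\mathrm{Descend}(x_{k-1},w_k)$ if $\|w_k\|\le2$, and $x_k=x_{k-1}$ otherwise. All its points lie in $\Lc$ and all its gains are nonnegative. By Lemma~\ref{lem:gain},
\begin{equation}\label{eq:budget}
\E\sum_{k=0}^T\gamma_k\le\Delta+D\|u\|+D\,\E\|w_T\|\le\Delta+2D+D(2+s\sqrt n)\le\Gamma .
\end{equation}

Call the index $k$ \emph{flat} if $\|w_k\|\le1$ and $\nabla^2g_{x_k,w_k}(0)$ has an eigenvalue less than $\lambda$. The increment $w_{k+1}-w_k$ is independent of the past, so Lemma~\ref{lem:flat} gives
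\[
\E\gamma_{k+1}\ge\frac{h^2}{160\lambda}\Pr[k\text{ is flat}].
\]
Summing over $k<T$ and using $Th^2=s^2$, we get
\[
\Pr[\kappa\text{ is flat}]\le\frac{160\lambda\Gamma}{s^2}<0.11\,\delta .
\]
By \eqref{eq:step} and \eqref{eq:budget}, the expected number of gradient steps is at most $32L\Gamma/h^2$. So this number exceeds $S$ with probability less than $0.11\,\delta$.

Let $\Psi(u,B,\tau)$ be the indicator that $\|u\|\le2$ and at least one of these two bad events occurs. Then $\E\,\Psi(u,B,\tau)\le0.22\,\delta$ for every $u$. By \eqref{eq:tail1}, $\Pr[G^c]\le\delta/3$. Since $0.22e+1/3<1$, Lemma~\ref{lem:transfer} shows that with probability at least $1-\delta-\Pr[\|w\|>1]$,
\[
G\text{ holds},\qquad\|w\|\le1,\qquad\Psi(w-B_\tau,B,\tau)=0 .
\]
On this event all the weights $w+B_{kh^2}-B_\tau$ have norm at most $2$. Hence Algorithm~\ref{alg:main} follows the forward run from $u=w-B_\tau$ up to index $\kappa$, and it does not abort. Its last weight is $w_\kappa=w$, and $\kappa$ is not flat. This gives the Hessian bound in \eqref{eq:cert}. The gradient bound and $f_w(x)\le f_w(\xin)$ hold for the output of Descend. The remaining claims are standard consequences of \eqref{eq:cert}, proved in Appendix~\ref{app:local}.
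\end{proof}

We can also choose the perturbation ourselves, which gives a worst case guarantee.

\begin{corollary}\label{cor:pd}
Let $f:\R^n\to\R$ satisfy Assumption~\ref{as:smooth} with $a(x)=x$ and $\psi_x(z)=x+z$, and let $\epsilon\in(0,1)$. Using polynomially many values and gradients of $f$, we can find with probability $1-\delta$ a point $x$ such that
\[
\|\nabla f(x)\|\le\epsilon,\qquad\nabla^2f(x)\succeq\Omega\Big(\frac{\delta\epsilon^2}{n^3(\Delta+D)\ln(6n/\delta)}\Big)\,I .
\]
\end{corollary}

\begin{proof}
Draw the coordinates of $w$ uniformly from $[-\epsilon/(2\sqrt n),\epsilon/(2\sqrt n)]$. Then $\phi=\sqrt n/\epsilon$ and $\|w\|\le\epsilon/2$. Apply Theorem~\ref{thm:smooth}, and note that $\lambda^2/(8R)\le\epsilon/2$.
\end{proof}

\section{Algorithm for Combinatorial Local Search}\label{sec:discrete}

We now let $\X$ be finite. Each $x\in\X$ has a set of neighbors, and $x$ is a local minimum if no neighbor has a smaller value.

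\begin{assumption}\label{as:discrete}
There are an integer $b\ge3$ and numbers $\Delta,D,W\ge1$ such that:
\begin{enumerate}
\item $|\X|\le2^b$, and every $a(x)$ is an integer vector of norm at most $D$.
\item $f(x)$ depends only on $a(x)$, and its values lie in an interval of length $\Delta$.
\item $\Pr[\|w\|>W]\le2^{-b}$.
\end{enumerate}
\end{assumption}

In most applications $f=0$. The assumption also allows an arbitrary bounded function $f$ on $\{0,1\}^n$, with $a(x)=x$. Define
\[
\gap_w(x)=\min\{f_w(y)-f_w(x): y\text{ is a neighbor of }x,\ a(y)\ne a(x)\},
\]
with $\min\emptyset=\infty$. Then $x$ is a local minimum of $f_w$ exactly when $\gap_w(x)\ge0$. A \emph{scan} computes the gap and a neighbor attaining it, with ties broken by a fixed rule.

\begin{theorem}\label{thm:discrete}
Suppose Assumption~\ref{as:discrete} holds and $w$ is $\phi$-smoothed. There is a randomized algorithm that always returns an exact local minimum of $f_w$. Its expected number of scans and arithmetic operations is at most $\phi^2\cdot\mathrm{poly}(n,b,\Delta,D,W)$, where the expectation is over $w$ and the algorithm's randomness.
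\end{theorem}

To bound the expectation, we want a procedure whose failure probability is proportional to $\epsilon$ and whose cost is proportional to $1/\epsilon$. Equal time steps would cost $1/\epsilon^2$, so we take longer steps when the gap is large. In this section set
\[
s=\frac{\rho}{\sqrt{2(b+\ln(2n))}},\qquad\Lambda=10D(\sqrt n+\sqrt b),\qquad\Gamma=\Delta+2D(W+1)+\Lambda .
\]

\begin{algorithm}[ht]
\caption{Track$(\epsilon)$}\label{alg:track}
\begin{algorithmic}
\STATE Choose $\tau$ uniformly from $[0,s^2]$ and sample $B_\tau$. Let $t=0$ and $x=\xin$.
\WHILE{$t\le\tau$}
\STATE Sample $B_t$ given the values sampled so far, and let $w'=w+B_t-B_\tau$.
\STATE While $\gap_{w'}(x)<-\epsilon$, move $x$ to the neighbor attaining the gap.
\STATE Let $\mu=\min\{\gap_{w'}(x)+2\epsilon,\,1\}$ and $t\leftarrow t+(\mu/\Lambda)^2$.
\STATE (Abort as soon as the total number of scans exceeds $20\Lambda^2b\Gamma/\epsilon$.)
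\ENDWHILE
\RETURN $x$
\end{algorithmic}
\end{algorithm}

Each sample of $B_t$ comes from a Brownian bridge and takes $O(n)$ operations.

\begin{lemma}\label{lem:track}
Let $2^{-b}\le\epsilon\le1/8$. With probability at least $1-800\,b\Gamma\epsilon/s^2$, $\mathrm{Track}(\epsilon)$ returns a local minimum of $f_w$.
\end{lemma}

\begin{proof}
Fix $u$ with $\|u\|\le W+1$. Consider the forward run from $u$ that follows the rules of Track, but ignores $\tau$ and never aborts. Let $\mu_k\in[\epsilon,1]$ be the value of $\mu$ at index $k$, and let $K$ be the first index with $t_K>s^2$. Then $K$ is bounded and $t_K\le s^2+\Lambda^{-2}\le1$.

\emph{Number of moves.} Let $m$ be the number of moves made at indices $0,\dots,K$. Each gains more than $\epsilon$. By Lemma~\ref{lem:gain} and \eqref{eq:tail2} with $y=\sqrt{2b}$, with probability at least $1-3e^{-b}$,
\begin{equation}\label{eq:moves}
\epsilon m\le\Delta+2D\|u\|+D\|B_{t_K}\|+M_K\le\Gamma .
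\end{equation}

\emph{Number of time steps.} Let $U=\{k<K:\mu_k<1\}$. For $k\in U$, let $y_k$ be the neighbor attaining $\gap_{w_k}(x_k)$, and put
\[
\zeta_k=\ip{w_{k+1}-w_k,\,a(y_k)-a(x_k)}/\mu_k .
\]
Given the past, $\zeta_k$ is a centered Gaussian with standard deviation $\beta_k=\|a(y_k)-a(x_k)\|/\Lambda$. The two vectors are distinct and integral, so $1/\Lambda\le\beta_k\le1/10$.

Let $q(z)=\sqrt{\max\{1+z,1/2\}}$. If $k\in U$ and no move is made at index $k+1$, then $\mu_{k+1}/\mu_k\le1+\zeta_k\le q(\zeta_k)^2$. If $k\in U$ and a move is made, then $\mu_{k+1}/\mu_k\le1/\epsilon\le(2/\epsilon)q(\zeta_k)^2$. If $k\notin U$, then $\mu_{k+1}/\mu_k\le1$. Multiply these inequalities. Since $\mu_K/\mu_0\ge\epsilon$ and $2/\epsilon\le e^b$, we get
\[
\prod_{k\in U}q(\zeta_k)^2\ge(\epsilon/2)^{m+1}\ge e^{-b(m+1)} .
\]
On the other hand, the conditional mean of $q(\zeta_k)$ is at most $1-\beta_k^2/16\le e^{-1/(16\Lambda^2)}$ (Appendix~\ref{app:q}). By optional stopping, $e^{|U|/(16\Lambda^2)}\prod_{k\in U}q(\zeta_k)$ has mean at most $1$. So it is at most $e^b$ with probability at least $1-e^{-b}$. Combining this with \eqref{eq:moves}, with probability at least $1-4e^{-b}$ we have
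\begin{equation}\label{eq:steps}
m\le\Gamma/\epsilon\qquad\text{and}\qquad|U|\le8\Lambda^2b(m+3)\le16\Lambda^2b\Gamma/\epsilon .
\end{equation}
Each index $k<K$ outside $U$ advances the time by $\Lambda^{-2}$, so $K\le|U|+\Lambda^2$. Under \eqref{eq:steps}, the run therefore makes $m+K+1\le20\Lambda^2b\Gamma/\epsilon$ scans.

\emph{The point at time $\tau$.} Let $k$ be the index with $t_k\le\tau<t_{k+1}$. Every index with $\mu_k\le4\epsilon$ belongs to $U$, and its time interval has length at most $16\epsilon^2/\Lambda^2$. Since $\tau$ is uniform and independent of the run,
\[
\Pr[\text{\eqref{eq:steps} holds and }\mu_k\le4\epsilon]\le256\,b\Gamma\epsilon/s^2 .
\]
If $\mu_k>4\epsilon$, then $\gap_{w_k}(x_k)\ge\mu_k/2$. In this case $x_k$ is a local minimum of $f_{u+B_\tau}$ unless $2D\|B_\tau-B_{t_k}\|>\mu_k/2$. For fixed $\tau$, the index $k$ is a stopping index, because $t_{k+1}$ is known at time $t_k$. So $B_\tau-B_{t_k}$ is conditionally a centered Gaussian with variance at most $(\mu_k/\Lambda)^2$ in each coordinate. By \eqref{eq:tail2}, the exception has probability at most $\Pr[\|Z\|>\Lambda/(4D)]\le e^{-b}$.

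\emph{Prescribing the endpoint.} Let $\Psi(u,B,\tau)$ be the indicator that $\|u\|\le W+1$ and that either \eqref{eq:steps} fails or $x_k$ is not a local minimum of $f_{u+B_\tau}$. We have shown that $\E\,\Psi(u,B,\tau)\le5e^{-b}+256\,b\Gamma\epsilon/s^2$ for every $u$. Track follows the forward run from $u=w-B_\tau$, and $\|u\|\le W+1$ when $G$ holds and $\|w\|\le W$. Also $\Pr[G^c]\le e^{-b}$ by \eqref{eq:tail1}. By Lemma~\ref{lem:transfer}, Track fails with probability at most
\[
e\big(5e^{-b}+256\,b\Gamma\epsilon/s^2\big)+e^{-b}+2^{-b}\le800\,b\Gamma\epsilon/s^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Run $\mathrm{Track}(2^{-j})$ for $j=3,\dots,b$. Check each output with one scan, and stop at the first local minimum of $f_w$. If all rounds fail, run ordinary local search on $f_w$, which takes at most $2^b$ scans.

Round $j$ always costs $O(\Lambda^2b\Gamma2^j)$ scans. For $j>3$ it is reached only if round $j-1$ fails, which has probability $O(b\Gamma2^{-j}/s^2)$. The final search is reached with probability $O(b\Gamma2^{-b}/s^2)$. So the expected number of scans is $O(b^3\Lambda^2\Gamma^2/s^2)$. Finally, $1/s^2=8n^2\phi^2(b+\ln(2n))$.
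\end{proof}

\begin{corollary}
Let the weights be chosen arbitrarily in $[-1,1]$ and perturbed by independent Gaussian or uniform noise of size $\sigma\le1$. Each of the following can be found in expected time polynomial in the input size and $1/\sigma$.
\begin{enumerate}
\item A cut of an arbitrary weighted graph that cannot be improved by moving at most $k$ vertices, for any fixed $k$.
\item An assignment for weighted Max-SAT that cannot be improved by flipping one variable.
\item A $k$-opt tour of a weighted complete graph, for any fixed $k$.
\item A pure Nash equilibrium of a congestion game with explicitly listed strategies. Here the weights are the costs of the resources at each load.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $f=0$. In the first three cases $a(x)$ is, up to sign, the indicator vector of the cut edges, the satisfied clauses or the tour edges. In the last case $a(x)$ has one coordinate for each resource and each load $j$, equal to $1$ if at least $j$ players use the resource and to $0$ otherwise. Then $f_w$ is Rosenthal's potential \cite{Ros}, whose local minima are the pure equilibria. In every case $D=\sqrt n$, the number $b$ is polynomial, $W=O(\sqrt{n+b})$, and a scan takes polynomial time.
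\end{proof}

\section{Hardness Without the Perturbation}\label{sec:hard}

As usual in smoothed analysis, we solve the perturbed instance. Its local minimum need not be close to a local minimum of the original function, and this cannot be avoided.

\begin{theorem}\label{thm:hard}
It is NP-hard to find a point within distance $1/(5n)$ of a local minimum of a degree six polynomial on $\R^n$, even if Assumption~\ref{as:smooth} holds with polynomially bounded constants.
\end{theorem}

This is a combination of the reductions in \cite{AG} and \cite{AZ}. We give the details in Appendix~\ref{app:hard}.

One should also not expect to replace $\phi$ by $\log\phi$ in Theorem~\ref{thm:discrete}. Take a Max-Cut instance with $n$ edges and integer weights of size at most $2^\ell$. Add uniform noise from $[-1/(4n),1/(4n)]$ to each weight, and divide by $2^\ell$. The result is $\phi$-smoothed with $\log\phi=O(\ell+\log n)$. Before the division, an improving move gains at least $1$, and the noise changes its gain by at most $1/4$. So every local optimum of the new instance is a local optimum of the old one. A running time polynomial in $\log\phi$ would thus solve a PLS-complete problem in expected polynomial time.

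\section{Conclusion}

Finding a local minimum is hard in the worst case, for smooth functions and for combinatorial problems. We showed that in both settings an inverse polynomial random linear perturbation makes it tractable. The algorithms never identify the order of a saddle or search for its escape direction. They use only the fact that a random walk of the instance cannot keep paying for large improvements.

Several questions remain. Can Theorem~\ref{thm:smooth} be extended to polytopes? An active inequality with a tiny multiplier does not force a large gain, so Lemma~\ref{lem:flat} has no direct analogue there. Can unimodality be dropped when the densities are unknown? Finally, we have not tried to optimize the exponents, and it would be interesting to know how small they can be.

\appendix
\section{Omitted Proofs}

\subsection{Local Convergence in Theorem~\ref{thm:smooth}}\label{app:local}

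Let $g=g_{x,w}$ satisfy \eqref{eq:cert}. On the ball $\|z\|\le\lambda/(2R)$ we have $\frac\lambda2I\preceq\nabla^2g\preceq LI$, and hence
\[
\ip{\nabla g(z),z}\ge\frac\lambda2\|z\|^2-\frac{\lambda^2}{8R}\|z\| .
\]
The minimizer $z^*$ of $g$ over this ball satisfies $\ip{\nabla g(z^*),z^*}\le0$. Therefore $\|z^*\|\le\lambda/(4R)$, and $z^*$ is an interior critical point with a positive definite Hessian. Since $\psi_x$ is a chart, $\psi_x(z^*)$ is a strict local minimum of $f_w$.

The ball of radius $\lambda/(4R)$ around $z^*$ contains $0$ and lies inside the first ball. Within it, a gradient step with step size $1/L$ multiplies the distance to $z^*$ by at most $1-\lambda/(2L)$. A Newton step $z\mapsto z_+$ satisfies $\|z_+-z^*\|\le(R/\lambda)\|z-z^*\|^2$, and initially $(R/\lambda)\|z-z^*\|\le1/4$. Both rates follow. \qed

\subsection{An Inequality Used in Lemma~\ref{lem:track}}\label{app:q}

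We claim that $q(z)+q(-z)\le2-z^2/4+2z^4$ for all $z\ge0$. For $z\le1/2$, this follows from $\sqrt{1+z}+\sqrt{1-z}\le2-z^2/4$. For $z>1/2$, the left side is at most $1+z/2+1/\sqrt2$. The right side is at least $2+z/2-3/16$, because $z^4\ge z^2/4$ and $z^4\ge z/2-3/16$. This proves the claim. For $\zeta\sim N(0,\beta^2)$ with $\beta\le1/10$, symmetry now gives
\[
\E\,q(\zeta)\le1-\beta^2/8+3\beta^4\le1-\beta^2/16 .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Let $A$ be the adjacency matrix of a graph on $n$ vertices with independence number $\alpha$. It is NP-hard to decide whether $\alpha\ge k$, for a given $k$ with $2\le k\le n$. Let $Q(y)=y^\top(I+A)y$. By the Motzkin--Straus theorem \cite{Mot}, the minimum of $Q$ on the probability simplex is $1/\alpha$.

We first show that every local minimum of $Q$ on the simplex has value $1/j$ for an integer $j$. Let $C$ be the restriction of $I+A$ to its support. Then $C$ is positive semidefinite on vectors with sum zero. If $i,i'$ are adjacent vertices of the support and $v=e_i-e_{i'}$, then $v^\top Cv=0$. So $Cv$ is a constant vector. Its $i$-th entry is zero, so $Cv=0$. Thus adjacent vertices have the same closed neighborhood within the support, and the support is a disjoint union of some number $j$ of cliques. On this face $Q$ is the sum of the squared masses of the cliques. Its only locally minimal value is $1/j$.

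Now define
\[
P(x)=Q(x_1^2,\dots,x_n^2)-\frac{\|x\|^4}{k-1/2},\qquad f(x)=P(x)+\|x\|^6 .
\]
Since $|P(x)|\le\|x\|^4$, Assumption~\ref{as:smooth} holds with $\xin=0$, $D=2$ and polynomially bounded $\Delta,L,R$.

Suppose $tv$ is a local minimum of $f$, with $t>0$ and $\|v\|=1$. Varying $t$ gives $t^2=-2P(v)/3$, so $P(v)<0$. Varying $v$ shows that $(v_1^2,\dots,v_n^2)$ is a local minimum of $Q$ on the simplex. Hence $P(v)=1/j-1/(k-1/2)$ for an integer $j\ge k$. It follows that $P(v)\le-1/(2k^2)$ and $t\ge1/(2n)$.

If $\alpha<k$, then $P\ge0$, and the origin is the only local minimum of $f$. If $\alpha\ge k$, then $P$ takes a negative value. In this case the origin is not a local minimum, and every local minimum has norm at least $1/(2n)$. A point within distance $1/(5n)$ of a local minimum distinguishes the two cases. \qed

\end{document}
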